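# The least possible bias of sampled optimality gaps for integer recourse models with quadratic growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple replications procedure bounds the optimality gap of a candidate solution by solving sampled problems with $n$ scenarios. The bias of their optimal value limits the gaps that it can certify. We ask how small this bias can be made by a good choice of scenarios. We treat two-stage models with complete pure integer recourse, an integer recourse matrix, a compact first stage, and independent random right-hand sides with densities of bounded variation. If the objective grows at least quadratically away from the optimum, as it does for almost every first-stage cost vector, then bias $O(n^{-2})$ is attained by $n$ weighted scenarios that estimate the objective without bias. The construction uses $O(\log n)$ pilot problems of the same size and $O(n^2\log n)$ second-stage evaluations. If the objective grows at most quadratically along a feasible direction that changes the first-stage cost, then no such scheme improves on the order $n^{-2}$. Under the latter condition the bias is at least of order $n^{-1}$ for equal weights and $n^{-2/3}$ for i.i.d. sampling. The $n^{-2/3}$ bound also holds for Latin hypercube sampling when the recourse rows interact.

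## 1 Introduction

We study the two-stage integer recourse model

$$
\eta^*:=\min_{x\in X}G(x),\qquad G(x):=cx+\mathbb E_\omega[v(\omega-Tx)],\tag{1.1}
$$

where

$$
v(s):=\min\{qy:\ Wy\ge s,\ y\in\mathbb Z_+^{n_2}\},\qquad s\in\mathbb R^m .
$$

The set $X\subset\mathbb R^{n_1}$ is nonempty and compact, but need not be convex. The matrix $W$ is integer, and only $\omega$ is random. The quality of a candidate $x\in X$ is measured by its optimality gap $\theta(x):=G(x)-\eta^*$.

For totally unimodular (TU) $W$, convex approximations produce good candidates quickly. Romeijnders, Morton and van der Vlerk [17] assess these candidates with the multiple replications procedure (MRP) of [14]. They use Latin hypercube sampling (LHS) to reduce its bias and variance.

In their fleet allocation problem, assessing a candidate is much harder than finding it. The candidate takes about a second, whereas one sampled integer problem with 50 scenarios often takes more than five minutes. For medium and high variability, their confidence intervals for the convex solution and for the best sampling solution have nearly the same width. The experiments cannot tell how much of that width is bias.

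The scarce resource is thus the number $n$ of scenarios in one sampled problem, while single second-stage problems are cheap. Moreover, the MRP remains valid for any weighted sample that estimates $G$ without bias. This suggests the question: *what is the least bias of the sampled optimal value that $n$ scenarios can achieve, and does LHS come close to it?*

The table gives our answer. Assumptions (A1) and (A2) of Section 2 apply throughout. Assumption (A5) is quadratic growth. Assumption (A3) asks for at most quadratic growth along one feasible direction that changes $cx$. Assumption (A4) asks that the marginal recourse cost of a row moved by this direction depend on the other rows.

| Scheme with $n$ scenarios | Bias | Assumptions | Theorem |
|---|---|---|---|
| i.i.d. sampling | $\Omega(n^{-2/3})$ | (A3) | 3.2 |
| LHS | $\Omega(n^{-2/3})$ | (A3), (A4) | 3.2 |
| any scheme with equal weights | $\Omega(n^{-1})$ | (A3) | 3.1 |
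| any scheme | $\Omega(n^{-2})$ | (A3) | 3.1 |
| the scheme of Section 4 | $O(n^{-2})$ | (A5) | 4.2 |

When all assumptions hold, bias $\varepsilon$ requires $\Omega(\varepsilon^{-3/2})$ scenarios under LHS, while the best scheme requires $\Theta(\varepsilon^{-1/2})$. These exponents do not depend on $m$.

The construction uses the fact that, near a given solution, a scenario matters only if one of its components is close to a rounding threshold. Usually just one component is close, and then the scenario contributes a single jump. We stratify by the location of this jump and select scenarios that reproduce its average size.

Section 2 reviews earlier work and fixes notation. Section 3 proves the lower bounds, and Section 4 constructs and analyzes the scheme. Section 5 concludes.

## 2 Literature review

### 2.1 Convex approximations for integer recourse models

The candidates in [17] come from the $\alpha$-approximations of [22] and the shifted LP-relaxation of [19]. Later error bounds cover general mixed-integer recourse [18] and random second-stage costs [1]; see [13] for recent work.

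We make two standing assumptions.

**(A1)** Complete and sufficiently expensive recourse: $v(s)$ is finite for all $s\in\mathbb R^m$.

**(A2)** The components $\omega_i$ are independent, have finite means, and have densities $f_i$ of finite total variation $|\Delta|f_i$.

Let $P$ be the law of $\omega$, let $e_i$ be the unit vectors, and let $\|\cdot\|$ be the maximum norm. For a measure $\mu$ we write $\mu\phi:=\int\phi\,d\mu$. Fix $L>0$ with $L\ge\max_i v(e_i)$, and put $B:=1+\max_i|\Delta|f_i$.

Since $W$ is integer and $v$ is nondecreasing and subadditive,

$$
v(s)=v(\lceil s\rceil),\qquad |v(N)-v(N')|\le L\|N-N'\|_1\quad(N,N'\in\mathbb Z^m).\tag{2.1}
$$

The value $f_i(t+k)$ is at most the integral plus the variation of $f_i$ over $[t+k,t+k+1]$. Hence $\sum_{k\in\mathbb Z}f_i(t+k)\le B$. It follows that, for intervals $I$ and reals $s\le s'$,

$$
\mathbb P\{\omega_i\in I+\mathbb Z\}\le B|I|,\qquad
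\mathbb E\big[\lceil\omega_i-s\rceil-\lceil\omega_i-s'\rceil\big]\le B(s'-s).\tag{2.2}
$$

In particular, $G$ is continuous. For TU $W$, the error bound of [19] implies that a solution $\hat x$ of the shifted LP-relaxation satisfies

$$
\theta(\hat x)\le\sum_{i=1}^m v(e_i)\min\{1,|\Delta|f_i/8\}\le mL.\tag{2.3}
$$

### 2.2 Assessing candidate solutions using sampling

**Definition 2.1.** An *$n$-scenario scheme* is a random probability measure $\mu=\sum_{j=1}^n w_j\delta_{\omega^j}$ with $\mathbb E[\mu(A)]=P(A)$ for all Borel sets $A$. We put

$$
G_\mu(x):=cx+\sum_{j=1}^n w_jv(\omega^j-Tx),\qquad
\eta_\mu:=\min_{x\in X}G_\mu(x),\qquad
\theta_\mu(x):=G_\mu(x)-\eta_\mu .
$$

The *bias* of the scheme is $\beta(\mu):=\eta^*-\mathbb E[\eta_\mu]$.

The scenarios and weights may be dependent, and they may use any information about the model. The minimum is attained because $v$ is lower semicontinuous. Since $\mathbb E[G_\mu]=G$, we have $\beta(\mu)\ge0$ and

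$$
\mathbb E[\theta_\mu(x)]=\theta(x)+\beta(\mu),\qquad x\in X.\tag{2.4}
$$

The MRP draws $N_r\ge2$ independent copies of $\theta_\mu(x)$, with sample mean $\bar\theta$ and sample standard deviation $s_\theta$. It reports the interval $[0,U(x)]$, where

$$
U(x):=\bar\theta+t^*s_\theta/\sqrt{N_r}
$$

and $t^*\ge0$ is a Student quantile. The variable $\theta_\mu(x)$ is bounded, so the usual central limit justification applies to every scheme. By (2.4), $\mathbb E[U(x)]\ge\beta(\mu)$ even if $x$ is optimal.

Freimer, Linderoth and Thomas [7] study the bias under LHS and antithetic variates for stochastic linear programs. Stockbridge and Bayraksan [20] reduce it by partitioning the sample. Other work treats dependent batches [2], sequential procedures [16], and randomized quasi-Monte Carlo sampling [15].

For integer recourse, Eichhorn and Römisch [5] prove limit theorems for the sampled optimal value at scale $n^{-1/2}$. The exponent $2/3$ for i.i.d. samples is the one expected from the cube-root asymptotics of Kim and Pollard [12]. We know of no earlier result on the least bias over all schemes.

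Several ingredients of Section 4 are borrowed:

- Marginal costs guide importance sampling in [10].
- Matching auxiliary means is the idea of balanced sampling [3]. Our rule for doing so is the two-point mixture used in Skorokhod's embedding.
- Resampling near a pilot estimate overcomes a cube-root rate in a regression problem in [21].
- Repeatedly moving an anchor point is familiar from [11].
- Allowing an error proportional to the quantity being estimated is the idea of relative approximations [8].

## 3 Lower bounds on the bias

### 3.1 Arbitrary sampling schemes

A polynomial lower bound needs a condition that excludes, for example, a finite set $X$ with a unique optimum. We use the following one.

**(A3)** There are an optimal solution $x^*$, a vector $u$ with $cu\ne0$, and $K>0$ such that $x^*+tu\in X$ and $\theta(x^*+tu)\le Kt^2$ for $0\le t\le1$.

This holds if $G$ is twice continuously differentiable, as it is for normal $\omega$, and $x^*$ lies inside a segment of $X$ on which $cx$ is not constant. After shortening $u$, we assume $\|Tu\|\le1/2$. We write $z^*:=Tx^*$.

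**Theorem 3.1.** *Assume (A1)–(A3). For all sufficiently large $n$, every $n$-scenario scheme satisfies*

$$
\beta(\mu)\ge\frac{3(cu)^2}{16K(mn+1)^2}.
$$

*If all weights equal $1/n$, then also*

$$
\beta(\mu)\ge\frac{|cu|}{2(mB+1)n}-\frac{K}{3n^2}.
$$

*Proof.* Fix $\delta\in(0,1]$ and let $Y(t):=\theta_\mu(x^*+tu)\ge0$. Let $H$ count the pairs $(i,j)$ such that $(Tu)_i\neq0$ and $\omega_i^j-z_i^*-t(Tu)_i$ is an integer for some $t\in[0,\delta]$. Each such pair determines one value of $t$. These values cut $[0,\delta]$ into at most $H+1$ intervals, in whose interiors $Y$ is affine with slope $cu$.

On an interval of length $\ell$, a nonnegative affine function with this slope has integral at least $|cu|\ell^2/2$. By the Cauchy–Schwarz inequality,

$$
\int_0^\delta Y(t)\,dt\ge\frac{|cu|\delta^2}{2(H+1)}.
$$

By (2.4), $\mathbb E[Y(t)]\le Kt^2+\beta(\mu)$. Taking expectations and using Jensen's inequality gives

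$$
\beta(\mu)\ge\frac{|cu|\delta}{2(\mathbb E[H]+1)}-\frac{K\delta^2}{3}.\tag{3.1}
$$

For the first claim, use $H\le mn$ and $\delta=3|cu|/(4K(mn+1))$, which is at most one for large $n$. For equal weights, Definition 2.1 and (2.2) give $\mathbb E[H]\le nmB\delta$, and we take $\delta=1/n$. ∎

*Remark 3.1.* The second bound covers antithetic variates, LHS, and equally weighted randomized quasi-Monte Carlo rules. If $G$ is constant on the segment in (A3), then (3.1) holds with $K=0$ and $\delta=1$, and every scheme has bias $\Omega(n^{-1})$. So the upper bound in Section 4 needs a growth condition.

### 3.2 Independent and Latin hypercube sampling

Under LHS the weights are $1/n$ and $\omega_i^j=F_i^{-1}((\pi_i(j)-U_i^j)/n)$. Here $F_i$ is the distribution function of $\omega_i$, the $\pi_i$ are uniform random permutations, the $U_i^j$ are uniform on $(0,1)$, and all are independent.

LHS controls how many scenarios cross a given threshold, but not what each crossing costs. The next assumption says that this cost is random. The subscript $-i$ omits component $i$, and in $v(k,N')$ the first argument stands for component $i$.

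**(A4)** With $x^*$ and $u$ from (A3), there are an index $i$ with $(Tu)_i\ne0$ and an integer $k$ such that $f_i$ is continuous and positive at $z_i^*+k$, and $\Psi(\lceil\omega_{-i}-z^*_{-i}\rceil)$ is not almost surely constant, where

$$
\Psi(N'):=v(k+1,N')-v(k,N').
$$

This assumption excludes simple integer recourse, and thus the newsvendor problem of [17].

**Theorem 3.2.** *Assume (A1)–(A3). Then $\liminf_{n\to\infty}n^{2/3}\beta(\mu)>0$ for i.i.d. sampling. If (A4) also holds, the same is true for LHS.*

*Proof.* Fix $\tau>0$ and put

$$
t:=\tau n^{-1/3},\qquad z:=z^*+tTu,\qquad d(\omega):=v(\omega-z)-v(\omega-z^*).
$$

The variable $Z:=(\mu-P)d$ has mean zero. For large $n$,

$$
\beta(\mu)=\mathbb E[\theta_\mu(x^*)]\ge\mathbb E\big[(G_\mu(x^*)-G_\mu(x^*+tu))^+\big]\ge\tfrac12\mathbb E|Z|-Kt^2 .
$$

It suffices to find $c_0>0$, independent of $\tau$, such that

$$
\mathbb E|Z|\ge c_0\sqrt{t/n}\quad\text{for all large }n.\tag{3.2}
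$$

Indeed, then $n^{2/3}\beta(\mu)\ge c_0\sqrt\tau/2-K\tau^2$, which is positive for small $\tau$. We use the following consequence of Hölder's inequality:

$$
\mathbb E|Y|\ge(\mathbb E[Y^2])^{3/2}(\mathbb E[Y^4])^{-1/2}.\tag{3.3}
$$

*I.i.d. sampling.* By (2.1) and (2.2), $|d|\le mL$ and $P\{d\ne0\}\le mBt$. Also $Pd=\theta(x^*+tu)-t\,cu$, so $|Pd|\ge|cu|t/2$ for large $n$. By the Cauchy–Schwarz inequality, for large $n$,

$$
\operatorname{Var}(d)\ge(Pd)^2\Big(\frac1{P\{d\ne0\}}-1\Big)\ge\frac{(cu)^2t}{8mB}.
$$

Thus $s^2:=n\operatorname{Var}(d)\to\infty$, and eventually $\mathbb E[(nZ)^4]\le3s^4+4m^2L^2s^2\le4s^4$. Now (3.3) gives $\mathbb E|nZ|\ge s/2$, which proves (3.2).

*LHS.* Let $b:=z_i^*+k$ and $\ell:=t(Tu)_i$. Let $I$ be the open interval between $b$ and $b+\ell$, and $I'$ the open interval between $b+\ell$ and $b+2\ell$.

The function $\lceil\,\cdot-z_i^*\rceil$ is constant on $I\cup I'$. The function $\lceil\,\cdot-z_i\rceil$ equals $k$ on one of these intervals and $k+1$ on the other. Hence, for $s\in I$ and $s'\in I'$,

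$$
d(s,\omega_{-i})-d(s',\omega_{-i})=-\operatorname{sign}(\ell)\,\psi(\omega_{-i}),\qquad
\psi(\omega_{-i}):=\Psi(\lceil\omega_{-i}-z_{-i}\rceil).\tag{3.4}
$$

Relabel the scenarios so that $\pi_i$ is the identity. The vectors $\omega^j_{-i}$ are then exchangeable and independent of the $i$-th components. For large $n$, both $I$ and $I'$ have probability at least $f_i(b)|\ell|/2$, and $n|\ell|\to\infty$. So there are $r\ge nf_i(b)|\ell|/4$ disjoint deterministic pairs $(j_p,j'_p)$ with $\omega_i^{j_p}\in I$ and $\omega_i^{j_p'}\in I'$.

Within each pair, exchange the vectors $\omega_{-i}$ according to an independent fair sign $\chi_p$. This preserves the law of the sample. By (3.4), $nZ$ therefore has the law of

$$
Z_0+\frac12\sum_{p=1}^r\chi_pY_p,\qquad Y_p:=\psi(\omega_{-i}^{j_p})-\psi(\omega_{-i}^{j'_p}),
$$

where $(Z_0,Y_1,\dots,Y_r)$ is independent of the signs. Use the symmetry of the signs, apply (3.3) conditionally, and then apply the Cauchy–Schwarz inequality. This gives

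$$
\mathbb E|nZ|\ge\frac12\mathbb E\Big|\sum_p\chi_pY_p\Big|
\ge\frac1{2\sqrt3}\mathbb E\Big[\Big(\sum_pY_p^2\Big)^{1/2}\Big]
\ge\frac{\sqrt r}{2\sqrt3}\,\mathbb E|Y_1| .
$$

Two points of a Latin hypercube sample are distributed as two independent points conditioned on sharing no marginal stratum. That event has probability at least $1-m/n$. Moreover, $|\psi|\le L$, and $\psi$ converges almost surely to the variable in (A4). Thus $\mathbb E|Y_1|$ converges to the mean absolute difference of two independent copies of that variable. This limit is positive and does not depend on $\tau$, so (3.2) follows. ∎

**Example 3.1.** Consider a newsvendor who must cover the larger of two demands. Take $W=T=(1,1)^\top$, $c=15$, $q=16$, $X=[1/2,1]$, and $f_1(s)=f_2(s)=2(1-s)$ on $[0,1]$. Then $W$ is TU and

$$
G(x)=15x+16\big(2(1-x)^2-(1-x)^4\big).
$$

We have $G'(3/4)=0$ and $16\le G''\le64$ on $X$. So (A3) holds with $x^*=3/4$ and $u=1/4$. For $i=1$ and $k=0$, the variable in (A4) is $16\cdot\mathbf 1\{\omega_2\le3/4\}$, so (A4) holds. Assumption (A5) below holds with $\kappa=8$. Hence every row of the table in Section 1 applies to this model.

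## 4 A sampling scheme with bias of optimal order

### 4.1 Definition of the scheme

The scheme depends on an *anchor* $a\in\mathbb R^m$ and on integers $S\ge M\ge1$. The number of strata is proportional to $S$, and $M$ scenarios are screened in each stratum.

#### Strata

Let $k^*\ge0$ be the smallest integer for which $\rho:=2^{-k^*-1}\le(SM)^{-1/2}$. Then

$$
\rho\le(SM)^{-1/2}\le2\rho,\qquad 1/S\le2\rho.\tag{4.1}
$$

Put $\delta_{-1}:=0$ and $\delta_k:=2^k\rho$ for $k\ge0$, so that $\delta_{k^*}=1/2$. For $0\le k\le k^*$, cut $(\delta_{k-1},\delta_k]$ into $\lceil S/(k+1)^2\rceil$ left-open *pieces* of equal length. Since $k^*+1\le2^{k^*}\le S$, there are at most $3S$ pieces in total.

For a scenario $\omega$, let $N:=\lceil\omega-a\rceil$, and define $\xi_l\in(-1/2,1/2]$ by $\omega_l-a_l\in\xi_l+\mathbb Z$. We ignore the null set where some $\xi_l$ is $0$ or $1/2$. Give $\omega$ the label $(I,i,\sigma)$, where

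- $I$ is the piece containing $\min_l|\xi_l|$,
- $i$ is the smallest index with $|\xi_i|\in I$,
- $\sigma\in\{-1,1\}$ is the sign of $\xi_i$.

The scenarios with a given label form a *stratum*, so there are at most $6mS$ strata. The *price* of $\omega$ is the size of the jump at its labelled threshold:

$$
D(\omega):=v(N-\sigma e_i)-v(N),\qquad|D|\le L .
$$

Each stratum is a product set. For $I=(t,t']$ it is given by $\sigma\xi_i\in I$, by $|\xi_l|>t'$ for $l<i$, and by $|\xi_l|>t$ for $l>i$. By (A2), computing its probability and sampling from it involve only one-dimensional distributions.

#### Anchored scheme

Carry out Steps 1 and 2 independently for every stratum $A$ with $p_A:=P(A)>0$.

*Step 1.* Draw $\omega^1,\dots,\omega^M$ independently from $P(\cdot\mid A)$. Compute their average price $\bar D_A$, and put $y_j:=D(\omega^j)-\bar D_A$.

*Step 2.* If all $y_j$ vanish, let $\mu_A$ be the unit mass at a uniformly chosen $\omega^j$. Otherwise, choose a pair $(j,l)$ with $y_j\le0<y_l$ with probability $(y_l-y_j)/(M\sum_s y_s^+)$, and put

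$$
\mu_A:=\frac{y_l}{y_l-y_j}\,\delta_{\omega^j}+\frac{-y_j}{y_l-y_j}\,\delta_{\omega^l}.
$$

*Step 3.* Return $\mu:=\sum_Ap_A\mu_A$.

Pricing takes at most $12mSM$ second-stage problems. These are linear programs if $W$ is TU. For $M=1$ no pricing is needed.

**Lemma 4.1.** *We have $\mu_AD=\bar D_A$ and $\mathbb E[\mu_A]=P(\cdot\mid A)$. Hence $\mu$ is a $12mS$-scenario scheme.*

*Proof.* Condition on Step 1. The case in which all $y_j$ vanish is immediate. Otherwise, the weights in Step 2 give $y$ mean zero, so $\mu_AD=\bar D_A$.

For a fixed scenario, sum the pair probability times its weight over all its partners. Since $\sum_sy_s^+=\sum_sy_s^-$, the result is $1/M$. Thus the pair probabilities sum to one, and the conditional mean of $\mu_A$ is the empirical measure of Step 1. ∎

### 4.2 Sampling error around the anchor

For $h\in\mathbb R^m$ define

$$
J(h):=N-\lceil\omega-a-h\rceil,\qquad d_h(\omega):=v(N-J(h))-v(N).
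$$

The component $J_l(h)$ depends only on $\omega_l$ and $h_l$. It is nondecreasing in $h_l$, and it vanishes if $|h_l|<|\xi_l|$. On the stratum with label $(I,i,\sigma)$ we split $d_h$ into a single jump and a remainder:

$$
d_h^{(1)}:=D\cdot\mathbf 1\{\sigma J_i(h)\ge1\},\qquad d^{(2)}_h:=d_h-d_h^{(1)} .
$$

In the next two lemmas we normalize $L=1$ and fix $\varepsilon\in(0,1]$. The symbol $\Pi$ denotes a constant, not always the same, that is bounded by a universal polynomial in $m$, $B$ and $1/\varepsilon$.

Fix $k\ge0$, write $\delta:=\delta_k$, and put

$$
\ell_k:=(k+1)^2\delta_k/S,\qquad\zeta_k:=(k+1)^2\rho\,\delta_k .
$$

By (4.1), $\ell_k\le2\zeta_k$. Call a stratum *active* if its piece lies in $(0,\delta]$. No piece has $\delta$ in its interior, and the pieces of active strata have length at most $\ell_k$. By (2.2),

$$
p_A\le B\ell_k\ \text{ for active }A,\qquad
\sum_{A\text{ active with given }(i,\sigma)}p_A\le B\delta.\tag{4.2}
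$$

**Lemma 4.2.** *There is a random variable $V'_k\ge0$ with $\|V_k'\|_{L^3}\le\Pi\zeta_k$ such that $|(\mu-P)d_h^{(1)}|\le V'_k$ whenever $\|h\|\le\delta_k$.*

*Proof.* Fix $(i,\sigma)$ and list the corresponding active strata $A_1,A_2,\dots$ in increasing order of their pieces. The indicator in $d_h^{(1)}$ equals one if $|\xi_i|<\sigma h_i$ and zero if $|\xi_i|>\sigma h_i$. So it equals one on an initial part of the list, may vary on the next stratum, and vanishes on all later strata and on the inactive ones.

The exceptional stratum contributes at most $2B\ell_k$ to $|(\mu-P)d_h^{(1)}|$. By Lemma 4.1, the initial part contributes at most

$$
Q_{i,\sigma}:=\max_r\Big|\sum_{s\le r}p_{A_s}\big(\bar D_{A_s}-\mathbb E[D\mid A_s]\big)\Big| .
$$

These are partial sums of independent centered variables, $M$ for each stratum $A$, each with range at most $2p_A/M$. By (4.1) and (4.2), the squared ranges sum to at most

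$$
\frac{4B^2\ell_k\delta}{M}=\frac{4B^2(k+1)^2\delta^2}{SM}\le16B^2\zeta_k^2 .
$$

The maximal form of Hoeffding's inequality [9] gives

$$
\mathbb P\{Q_{i,\sigma}>y\}\le2\exp\big(-y^2/(8B^2\zeta_k^2)\big).
$$

So $V_k':=\sum_{i,\sigma}(Q_{i,\sigma}+2B\ell_k)$ has the required properties. ∎

For small $h$, the remainder vanishes unless two components are near a threshold. Its mean is therefore already of order $\delta^2$, and a fixed relative accuracy suffices.

**Lemma 4.3.** *If $\delta_k\le8m/\varepsilon$, there is a random variable $V_k''\ge0$ with $\|V''_k\|_{L^3}\le\Pi\zeta_k$ such that*

$$
|(\mu-P)d_h^{(2)}|\le\varepsilon\delta_k^2/8+V_k''\qquad\text{whenever }\|h\|\le\delta_k .
$$

*Proof.* If $\delta<1/2$, let $E$ be the set of scenarios with $|\xi_l|\le\delta$ for at least two indices $l$. If $\delta\ge1/2$, let $E$ be the set of all scenarios. In both cases $E$ is covered by active strata, and $P(E)\le4m^2B^2\delta^2$.

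We claim that $d_h^{(2)}$ vanishes outside $E$ for $\|h\|\le\delta$. Only $\delta<1/2$ needs proof. If no index has $|\xi_l|\le\delta$, then $J(h)=0$. If exactly one does, then it is the labelled index $i$, and $J(h)\in\{0,\sigma e_i\}$. In both cases $d_h=d_h^{(1)}$.

Let $r:=\lceil256m^2B^2/\varepsilon\rceil$ and cut $[-\delta,\delta]^m$ into $r^m$ equal cubes. For a cube $[h^-,h^+]$ define

$$
b:=2\,\|J(h^+)-J(h^-)\|_1\,\mathbf 1_E .
$$

By (2.1) and the monotonicity of $J$, we have $|d_h^{(2)}-d_{h^-}^{(2)}|\le b$ for all $h$ in this cube.

By (2.2), $J_l(h^+)-J_l(h^-)$ has mean at most $2B\delta/r$. Given $\omega_l$, the probability of $E$ is at most $2mB\delta$. For $\delta<1/2$ this follows from independence, since $E$ requires $|\xi_{l'}|\le\delta$ for some $l'\ne l$. For $\delta\ge1/2$ it is trivial. Hence

$$
Pb\le8m^2B^2\delta^2/r\le\varepsilon\delta^2/32 .
$$

Let $\Phi$ consist of the functions $d_{h^-}^{(2)}$ and $b$ for all cubes, so that $|\Phi|\le2r^m$. For $h$ in a given cube,

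$$
|(\mu-P)d_h^{(2)}|\le|(\mu-P)d_{h^-}^{(2)}|+\mu b+Pb
\le2\max_{\phi\in\Phi}|(\mu-P)\phi|+\varepsilon\delta^2/16.\tag{4.3}
$$

Every $\phi\in\Phi$ satisfies $|\phi|\le2m(2\delta+1)\mathbf 1_E$. Treating $\delta<1/2$ and $\delta\ge1/2$ separately gives $P\phi^2\le64m^4B^2\delta^2$.

Now $(\mu-P)\phi$ is the sum over active strata of the independent centered variables $X_A:=p_A(\mu_A\phi-\mathbb E[\phi\mid A])$. By (4.2), Jensen's inequality and Lemma 4.1,

$$
|X_A|\le4mB(2\delta+1)\ell_k\le\Pi\zeta_k,\qquad
\sum_A\mathbb E[X_A^2]\le\sum_Ap_A^2\,\mathbb E[\phi^2\mid A]\le B\ell_kP\phi^2\le\Pi\zeta_k\delta^2 .
$$

Bernstein's inequality yields, for $y\ge\varepsilon\delta^2/32$,

$$
\mathbb P\{|(\mu-P)\phi|>y\}\le2\exp\Big(-\frac{y^2}{\Pi\zeta_k(\delta^2+y)}\Big)\le2\exp\Big(-\frac{y}{\Pi\zeta_k}\Big).
$$

Put $V_k'':=2\big(\max_{\phi\in\Phi}|(\mu-P)\phi|-\varepsilon\delta^2/32\big)^+$. A union bound gives $\mathbb P\{V_k''>y\}\le4r^m\exp(-y/(\Pi\zeta_k))$ for all $y>0$. Therefore

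$$
\|V_k''\|_{L^3}\le\Pi\zeta_k\big(\log(4r^m)+2\big),
$$

and the last factor can be absorbed in $\Pi$. Inequality (4.3) completes the proof. ∎

**Proposition 4.1.** *Assume (A1) and (A2), and let $\varepsilon>0$. For every anchor and all $S\ge M\ge1$, the nonnegative variable*

$$
R:=\sup_{h\in\mathbb R^m}\big\{|(\mu-P)d_h|-\varepsilon\|h\|^2\big\}
$$

*satisfies $\mathbb E[R]\le C/(SM)$, where $C$ is bounded by a universal polynomial in $m$, $B$, $L$ and $1/\varepsilon$.*

*Proof.* Dividing $v$ and $\varepsilon$ by $L$, and decreasing $\varepsilon$ if necessary, we may assume $L=1$ and $\varepsilon\le1$. By (2.1), $|(\mu-P)d_h|\le2m(\|h\|+1)$. So vectors with $\|h\|\ge4m/\varepsilon$ do not affect the supremum.

Put $V_k:=V_k'+V_k''$. If $k\ge1$ and $\delta_{k-1}<\|h\|\le\delta_k$, then $\varepsilon\|h\|^2\ge\varepsilon\delta_k^2/4$. Lemmas 4.2 and 4.3 therefore give

$$
R\le\varepsilon\rho^2/8+V_0+\sum_{k\ge1:\ \delta_k\le8m/\varepsilon}\big(V_k-\varepsilon\delta_k^2/8\big)^+ .
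$$

Here $\mathbb E[V_0]\le\Pi\rho^2$. Since $(V-y)^+\le V^3/y^2$ for $V\ge0$ and $y>0$, the $k$-th term of the sum has mean at most

$$
\Pi\,\zeta_k^3/\delta_k^4=\Pi\,(k+1)^62^{-k}\rho^2 .
$$

These bounds are summable in $k$, and $\rho^2\le1/(SM)$. ∎

### 4.3 Error bounds

We now add the growth condition.

**(A5)** There are an optimal solution $x^*$ and $\kappa>0$ such that $\theta(x)\ge\kappa\|Tx-Tx^*\|^2$ for all $x\in X$.

A standard argument shows that it holds generically; compare [4].

**Lemma 4.4.** *Assume (A1) and (A2), and fix all data except $c$. Then (A5) holds for Lebesgue almost every $c$, with $\kappa$ depending on $c$.*

*Proof.* The optimal value $\eta^*(c)$ is concave and Lipschitz in $c$. By Alexandrov's theorem [6, Section 6.4], it has a second-order expansion at almost every $c$. At such a point any optimal $x^*$ is a supergradient, and hence is the gradient. The expansion and the Lipschitz property give $K'>0$ with

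$$
G(x)+yx\ge\eta^*(c+y)\ge\eta^*(c)+yx^*-K'\|y\|_2^2
$$

for all $y$ and all $x\in X$. Taking $y=(x^*-x)^\top/(2K')$ yields $\theta(x)\ge\|x-x^*\|_2^2/(4K')$, which implies (A5). ∎

Below, $C$ denotes constants bounded by a universal polynomial in $m$, $B$, $L$ and $1/\kappa$. Constants $C_\tau$ may in addition depend polynomially on $1/\tau$. The schemes themselves use neither $\kappa$ nor $\tau$.

**Theorem 4.1.** *Assume (A1), (A2) and (A5). Let $\bar x\in X$, and let $\mu$ be the anchored scheme with $a=T\bar x$. For every $\tau\in(0,1]$ there is a random variable $R\ge0$ with $\mathbb E[R]\le C_\tau/(SM)$ such that*

*(i) $|\theta_\mu(\bar x)-\theta(\bar x)|\le\tau\theta(\bar x)+R$;*

*(ii) $|\theta_\mu(x)-\theta(x)|\le\tau\theta(x)+2\tau\theta(\bar x)+2R$ for all $x\in X$.*

*Proof.* Put $Z(x):=(\mu-P)d_{Tx-a}$. Then

$$
G_\mu(x)-G_\mu(\bar x)=\theta(x)-\theta(\bar x)+Z(x).\tag{4.4}
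$$

By (A5), $\|Tx-a\|^2\le2(\theta(x)+\theta(\bar x))/\kappa$. Proposition 4.1 with $\varepsilon=\tau\kappa/2$ thus gives

$$
|Z(x)|\le\tau\theta(x)+\tau\theta(\bar x)+R,\qquad x\in X.\tag{4.5}
$$

By (4.4), $\theta_\mu(\bar x)-\theta(\bar x)=\max_{x\in X}\{-\theta(x)-Z(x)\}$. This maximum is at most $\tau\theta(\bar x)+R$, by (4.5) and $\tau\le1$. Taking $x=x^*$ shows that it is at least $-\tau\theta(\bar x)-R$. This proves (i).

Equation (4.4) also gives $\theta_\mu(x)-\theta(x)=Z(x)+\theta_\mu(\bar x)-\theta(\bar x)$. So (ii) follows from (i) and (4.5). ∎

To assess one candidate, it thus suffices to anchor at that candidate. With $n=12mS$ scenarios, its gap is estimated with relative error $\tau$ plus a mean additive error. The latter is $O(n^{-1})$ without pricing ($M=1$) and $O(n^{-2})$ for $M=S$.

To make the bias itself $O(n^{-2})$, we move the anchor towards the optimum.

**Theorem 4.2.** *Assume (A1), (A2) and (A5). Let $n\ge12m$, $S=M=\lfloor n/(12m)\rfloor$, $l=\lceil2\log_2n\rceil$, and $x_0\in X$. For $0\le j<l$, let $x_{j+1}$ be a measurably chosen solution of the sampled problem of a fresh scheme anchored at $Tx_j$. Let $\mu$ be a fresh scheme anchored at $Tx_l$. Then $\mu$ is an $n$-scenario scheme, and*

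$$
\beta(\mu)\le\frac{\theta(x_0)+C}{n^2},\qquad
\mathbb E[\theta(x_l)]\le\frac{\theta(x_0)+C}{n^2}.
$$

*Moreover, for every $\tau\in(0,1]$,*

$$
\mathbb E\Big[\sup_{x\in X}\big\{|\theta_\mu(x)-\theta(x)|-\tau\theta(x)\big\}\Big]\le\frac{2\theta(x_0)+C_\tau}{n^2}.\tag{4.6}
$$

*If (A3) holds as well, then the infimum of the bias over all $n$-scenario schemes is $\Theta(n^{-2})$.*

*Proof.* Lemma 4.1, applied conditionally on $x_l$, shows that $\mu$ is an $n$-scenario scheme. Note that $1/(SM)\le(24m/n)^2$.

Condition on $x_j$ and apply Theorem 4.1(ii) with $\bar x=x_j$, $x=x_{j+1}$ and $\tau=1/5$. The sampled gap of $x_{j+1}$ is zero, so

$$
\theta(x_{j+1})\le\tfrac12\theta(x_j)+\tfrac52R .
$$

Taking expectations and iterating gives $\mathbb E[\theta(x_l)]\le2^{-l}\theta(x_0)+C/n^2$, where $2^{-l}\le n^{-2}$.

Now condition on $x_l$. By (2.4) and Theorem 4.1(i) with $\tau=1$, the conditional bias is at most $\theta(x_l)+C/n^2$. Its mean is $\beta(\mu)$, which proves the bias bound. In the same way, Theorem 4.1(ii) gives (4.6). The last claim follows from Theorem 3.1. ∎

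For TU recourse we may take $x_0$ from the shifted LP-relaxation. Then $\theta(x_0)\le mL$ by (2.3), so all constants are polynomial in the stated parameters.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, compute $x_l$ once, and run the MRP with conditionally independent schemes anchored at $Tx_l$. For fixed $N_r$ and $t^*$,*

$$
\mathbb E[U(x)]\le2\theta(x)+O(n^{-2}),\qquad\text{uniformly in }x\in X.
$$

*Proof.* Let $Y$ be the average of $|\theta_\mu(x)-\theta(x)|$ over the replications. Then $\bar\theta\le\theta(x)+Y$ and $(N_r-1)s_\theta^2\le(N_rY)^2$. Hence $U(x)\le\theta(x)+(1+\sqrt2\,t^*)Y$. Apply (4.6) with $\tau=(1+\sqrt2\,t^*)^{-1}$. ∎

*Remark 4.1.* The proofs use $v$ only through (2.1) and the attainment of the sampled minima. They therefore also cover the fleet allocation problem of [17] with additive and bounded investments. To see this, change signs and give each integer allocation variable its own row, with a dummy right-hand side uniform on $(-1,0)$. Then extend the flow value function, which is Lipschitz on its domain, to all integer vectors. Multiplicative investments make $T$ random and are not covered.

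## 5 Summary and conclusions

We asked how small the bias in the MRP can be when each sampled integer recourse problem has $n$ scenarios. Under (A1)–(A3) and (A5), the answer is $\Theta(n^{-2})$. The lower bound holds because a sampled objective has a fixed slope between its jumps. The upper bound places scenarios near the rounding thresholds of a good solution and balances their prices. When the rows interact in the sense of (A4), LHS has bias $\Omega(n^{-2/3})$ and is far from optimal.

These results concern rates. The polynomial constants in Section 4 are large and have not been optimized. We have not tested the scheme numerically, so we make no claim about the sample sizes used in [17]. For i.i.d. sampling, LHS and equal weights we have proved lower bounds only. Continuous second-stage variables and a random technology matrix remain open.
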